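\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\xstar}{x^*}
\newcommand{\xhat}{\hat{x}}
\newcommand{\ystar}{y^*}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Ystar}{\mathcal{Y}^*}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\afrak}{\mathfrak{a}}
\newcommand{\bfrak}{\mathfrak{b}}

\title{Non-Expansive Two-Time-Scale Stochastic Approximation:\\
A Short Lyapunov Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-time-scale stochastic approximation with a contractive fast map and a
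non-expansive slow map was analyzed by Chandak, who proved almost sure convergence
and a last-iterate mean square residual bound of $\mathcal{O}(1/k^{1/4-\epsilon})$.
We give a short proof of this theorem for all the step sizes that it covers. The
idea is to replace the squared residual by its Moreau envelope, which is comparable
to it and nearly non-increasing in conditional mean. Three one-step inequalities
then add up to a single Lyapunov inequality, from which stability, the last-iterate
rate and the convergence of the slow iterates follow at once. The proof needs no
auxiliary iteration, no passage from averaged to last-iterate bounds, and no ODE
method. It also shows that the residual attains the same rate almost surely, and it
covers the projected variant of the algorithm.
\end{abstract}

\section{Introduction}
Two-time-scale stochastic approximation (SA) solves a pair of coupled fixed point
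equations from noisy evaluations \cite{Borkar}. It runs the recursions
\begin{equation}\label{iter-main}
\begin{aligned}
x_{k+1}&=x_k+\alpha_k(f(x_k,y_k)-x_k+M_{k+1}),\\
y_{k+1}&=y_k+\beta_k(g(x_k,y_k)-y_k+M'_{k+1}),
\end{aligned}
\end{equation}
where $x_k\in\RR^{d_1}$, $y_k\in\RR^{d_2}$, the terms $M_{k+1},M'_{k+1}$ are noise,
and $\beta_k$ is much smaller than $\alpha_k$. When $f(\cdot,y)$ is a contraction
with fixed point $\xstar(y)$, the fast iterate $x_k$ follows $\xstar(y_k)$, and the
slow iterate $y_k$ is driven by the map $h(y)=g(\xstar(y),y)$.

In minimax and Lagrangian optimization, $h$ is often only non-expansive. The slow
recursion is then a Krasnoselskii-Mann (KM) iteration with two perturbations:
martingale noise, and a bias due to the tracking error $x_k-\xstar(y_k)$. For this
setting, Chandak \cite[Theorem 2.6]{Chandak} proved almost sure convergence and the
bounds
\[
\EE\left[\|x_k-\xstar(y_k)\|^2\right]=\mathcal{O}(\alpha_k),\qquad
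\EE\left[\|h(y_k)-y_k\|^2\right]=\mathcal{O}(1/(k\beta_k)).
\]
The second bound is the difficult one. Without perturbations it rests on the
monotonicity of the residual $\|h(y_k)-y_k\|$, which noise destroys. The proof in
\cite{Chandak} builds a second, noise-corrected iteration to recover approximate
monotonicity, and moves estimates back and forth between the two iterations.

We keep the original iterates and change the function evaluated on them. This paper
contributes the following.
\begin{enumerate}
\item We show that the Moreau envelope of the squared residual is nearly
non-increasing, in conditional mean, along a KM iteration with both bias and noise
(Lemma \ref{lemma:step}c).
\item We deduce the whole of \cite[Theorem 2.6]{Chandak} with one Lyapunov
function. Beyond textbook facts, only the Robbins-Siegmund theorem is quoted.
\item With no further work, we obtain $\|h(y_k)-y_k\|^2=\mathcal{O}(1/(k\beta_k))$
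almost surely. The projected variant \cite[Theorem 2.8]{Chandak} takes one more
paragraph.
\end{enumerate}

\subsection{Related Work}
The closest work is \cite{Chandak}, which contains the only earlier proof of the
theorem that we know of. Our one-step bounds for the tracking error and for the
distance to a fixed point are shorter derivations of bounds of the kind used there
and, for contractive maps, in \cite{Doan}. Sarkar and Aggarwal \cite{Sarkar} later
showed that the order $1/(k\beta_k)$ is sharp in the worst case for a given
schedule, and obtained faster rates for modified algorithms.

For stochastic KM iterations on a single time-scale, last-iterate bounds in mean
have also been proved through auxiliary iterations. Bravo and Cominetti \cite{Bravo}
subtract an averaged noise sequence, which is the device used in \cite{Chandak}.
Cortild, Cartis and Peypouquet \cite{Cortild} and Tamizholi, Chandak and Singh
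\cite{Tamizholi} first bound a weighted average of the residuals, and then reach the
last iterate by restarting a noiseless iteration at intermediate times. These two
papers have no bias term. Almost sure residual rates on a single time-scale, under
different assumptions on the errors, are given in \cite{Combettes}.

Our key estimate joins two known inequalities. Inequality \eqref{eq:residual-step}
belongs to the theory of inexact KM iterations (see \cite{Davis-Yin,Liang}) and also
appears in \cite{Chandak}; we prove it in one line. Inequality \eqref{eq:coupling}
is one step of the comparison in \cite{Cortild,Tamizholi}, except that we give the
same bias to both points. Weighting the squared residual by elapsed time is a
familiar way to build potentials for deterministic methods \cite{Diakonikolas}.
Moreau envelopes have served as Lyapunov functions before: that of a squared norm
for contractive SA \cite{Chen}, and that of the objective in stochastic optimization
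\cite{Davis-Drusvyatskiy}, including for last-iterate bounds \cite{Condat}. To our
knowledge, the new step is to take the envelope of the \emph{squared residual},
which in general is neither convex nor smooth.

\subsection{Outline and Notation}
Section \ref{sec:main} states the assumptions and the theorem. Section
\ref{sec:outline} states the lemmas and explains how they fit together, and Section
\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

All norms and inner products are Euclidean. We write $\EE_k$ for expectation
conditioned on $\FF_k=\sigma(x_0,y_0,M_i,M'_i,\,i\le k)$.

\section{Non-Expansive Slower Time-Scale: Setting and Result}\label{sec:main}
We study \eqref{iter-main} under the assumptions of \cite{Chandak}. The initial
point $(x_0,y_0)$ is deterministic or, more generally, square integrable. The first
three assumptions concern the maps.

\begin{assumption}\label{assu:f}
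For some $\mu\in[0,1)$ and all $x_1,x_2,y$, we have
$\|f(x_1,y)-f(x_2,y)\|\le\mu\|x_1-x_2\|$.
\end{assumption}
Let $\mu'=1-\mu$, and let $\xstar(y)$ be the unique fixed point of $f(\cdot,y)$.

\begin{assumption}\label{assu:h}
The map $h(y)=g(\xstar(y),y)$ satisfies $\|h(y_1)-h(y_2)\|\le\|y_1-y_2\|$ for all
$y_1,y_2$, and its set of fixed points $\Ystar$ is non-empty.
\end{assumption}

\begin{assumption}\label{assu:lip}
For some $L>0$ and all $x_1,x_2,y_1,y_2$,
\[
\|f(x_1,y_1)-f(x_2,y_2)\|+\|g(x_1,y_1)-g(x_2,y_2)\|
\le L(\|x_1-x_2\|+\|y_1-y_2\|).
\]
\end{assumption}

The remaining two concern the noise and the step sizes.

\begin{assumption}\label{assu:noise}
For some $\cc>0$ and all $k\ge0$, we have $\EE_k[M_{k+1}]=0$, $\EE_k[M'_{k+1}]=0$,
and
\[
\EE_k\left[\|M_{k+1}\|^2+\|M'_{k+1}\|^2\right]\le\cc(1+\|x_k\|^2+\|y_k\|^2).
\]
\end{assumption}

\begin{assumption}\label{assu:step}
We have $\alpha_k=\alpha/(k+K_1)^{\afrak}$ and $\beta_k=\beta/(k+K_1)^{\bfrak}$,
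with $1/2<\afrak<\bfrak<1$, $\alpha,\beta\in(0,1/2]$ and $K_1\ge1$. In addition,
$\beta_k^2\le\alpha_k^3$ for all $k\ge0$.
\end{assumption}
In particular, $\beta_k\le\alpha_k\le1/2$ and $\sum_k\alpha_k^2<\infty$. By
induction, all iterates are square integrable.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{assu:f}--\ref{assu:step}, the iterates \eqref{iter-main}
have the following properties.
\begin{enumerate}[label=\alph*)]
\item For some constants $C_1,C_2>0$ and every $k\ge0$,
\[
\EE\left[\|x_k-\xstar(y_k)\|^2\right]\le\frac{C_1}{(k+1)^{\afrak}}
\quad\text{and}\quad
\EE\left[\|h(y_k)-y_k\|^2\right]\le\frac{C_2}{(k+1)^{1-\bfrak}}.
\]
\item Almost surely, $\|x_k-\xstar(y_k)\|\to0$ and
$\operatorname{dist}(y_k,\Ystar)\to0$.
\item Almost surely, $\sup_k\,(k+1)^{1-\bfrak}\|h(y_k)-y_k\|^2<\infty$.
\end{enumerate}
\end{theorem}

Parts a) and b) are \cite[Theorem 2.6]{Chandak}. That statement also asks for an
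upper bound on $\beta/\alpha$ and a lower bound on $K_1$, which we do not need. Part
c) is an addition. The exponents $\afrak=1/2+2\epsilon/3$ and $\bfrak=3/4+\epsilon$
give the rate $\mathcal{O}(1/k^{1/4-\epsilon})$.

\subsubsection*{Comparison with the Earlier Proof}
Both proofs begin with one-step bounds for $\|x_k-\xstar(y_k)\|^2$ and
$\|y_k-\ystar\|^2$, where $\ystar\in\Ystar$, and add them to obtain stability. Here
a third bound goes into the same sum. Table \ref{table:comp} shows the arguments
that this makes unnecessary.

\begin{table}[htbp]
\centering\small
\caption{What remains to be done once stability has been proved.}\label{table:comp}
\begin{tabular}{|p{2.5cm}|p{7.1cm}|p{4.3cm}|}
\hline
\textbf{Conclusion} & \textbf{Proof in \cite{Chandak}} & \textbf{This paper}\\
\hline
Last-iterate residual bound &
Bound a weighted sum of residuals. Define an averaged noise sequence and bound its
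variance. Define a corrected iteration and transfer the sum to it. Prove approximate
monotonicity, estimate a double sum, and transfer the result back. &
Divide the stability bound by $(k+1)\beta_k$.\\
\hline
Convergence of $y_k$ &
ODE method, with a convergence theorem for the flow of a non-expansive map. &
The same division, on each sample path, and compactness.\\
\hline
Convergence of $x_k-\xstar(y_k)$ &
ODE method, with a two-time-scale tracking lemma. &
Robbins-Siegmund once more.\\
\hline
\end{tabular}
\end{table}

\subsection{Projected Variant}
Let $\PP_\XX$ be the projection onto a non-empty closed convex set
$\XX\subseteq\RR^{d_1}$, and replace the fast update in \eqref{iter-main} by
\begin{equation}\label{iter-proj}
x_{k+1}=\PP_\XX\big(x_k+\alpha_k(f(x_k,y_k)-x_k+M_{k+1})\big).
\end{equation}
Write $\xhat(y)$ for the fixed point of the contraction $\PP_\XX(f(\cdot,y))$. The
next result contains \cite[Theorem 2.8]{Chandak} and is proved in Appendix
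\ref{app:proj}.

\begin{theorem}\label{thm:proj}
Theorem \ref{thm:main} holds for the fast update \eqref{iter-proj}, with $\xhat$ in
place of $\xstar$ in Assumption \ref{assu:h} and in the conclusions.
\end{theorem}

\section{Proof Outline}\label{sec:outline}
Assumptions \ref{assu:f}--\ref{assu:step} are in force from now on. Fix
$\ystar\in\Ystar$, and define the residual, the tracking error and the bias by
\[
r(y)=h(y)-y,\qquad e_k=x_k-\xstar(y_k),\qquad \delta_k=g(x_k,y_k)-h(y_k).
\]
Then $r$ is $2$-Lipschitz, $r(\ystar)=0$, $\|\delta_k\|\le L\|e_k\|$, and
\begin{equation}\label{eq:slow}
y_{k+1}=y_k+\beta_k\big(r(y_k)+\delta_k+M'_{k+1}\big).
\end{equation}
We measure the size of the iterates by $V_k=1+\|e_k\|^2+\|y_k-\ystar\|^2$, and the
residual by the envelope
\[
\phi(y)=\inf_{z\in\RR^{d_2}}\left\{\|r(z)\|^2+\|y-z\|^2\right\}.
\]
The first lemma collects consequences of the triangle inequality. Its last part says
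that passing to $\phi$ loses only a constant factor.

\begin{lemma}\label{lemma:basic}
The following hold.
\begin{enumerate}[label=\alph*)]
\item The map $\xstar(\cdot)$ is Lipschitz with constant $L_0=L/\mu'$.
\item For some constant $\Gamma_0$ and all $k\ge0$,
\[
\EE_k\left[\|M_{k+1}\|^2+\|M'_{k+1}\|^2\right]\le\Gamma_0V_k
\quad\text{and}\quad
\EE_k\left[\|y_{k+1}-y_k\|^2\right]\le\Gamma_0\beta_k^2V_k.
\]
\item For all $y$, we have $\phi(y)\le\|r(y)\|^2\le5\phi(y)$.
\end{enumerate}
\end{lemma}

Next come the three one-step bounds.

\begin{lemma}\label{lemma:step}
For some constant $\Gamma_1$ and all $k\ge0$, almost surely,
\begin{enumerate}[label=\alph*)]
\item $\EE_k[\|e_{k+1}\|^2]\le(1-\mu'\alpha_k)\|e_k\|^2+\Gamma_1\alpha_k^2V_k$,
\item $\EE_k[\|y_{k+1}-\ystar\|^2]\le\|y_k-\ystar\|^2-\beta_k\|r(y_k)\|^2
+L^2\alpha_k\|e_k\|^2+\Gamma_1\alpha_k^2V_k$,
\item $\EE_k[\phi(y_{k+1})]\le\phi(y_k)+2L^2\beta_k\|e_k\|^2+\Gamma_1\beta_k^2V_k$.
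\end{enumerate}
\end{lemma}

Part c) is the reason for introducing $\phi$. An error $w$ in a KM step raises the
squared residual by at most $2\beta_k\|w\|^2$. This is good enough for the bias,
which is small, but not for the noise, which is of order one. A squared distance
behaves in the opposite way: centered noise costs only $\mathcal{O}(\beta_k^2)$,
while a bias enters at first order. The envelope has one term of each kind. By
moving $z$ with the bias but without the noise, we charge the bias to $\|r(z)\|^2$
and the noise to $\|y-z\|^2$.

We now add the three bounds with suitable weights. The negative term in b) pays for
the growth of the weight on $\phi$, and the contraction in a) pays for the terms in
$\|e_k\|^2$.

\begin{lemma}\label{lemma:lyap}
Let $A=1+2L^2/\mu'$ and
\[
W_k=1+A\|e_k\|^2+\|y_k-\ystar\|^2+(k+1)\beta_k\,\phi(y_k).
\]
Then $\EE_k[W_{k+1}]\le(1+\Gamma_2\alpha_k^2)W_k$ for all $k\ge0$, where
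$\Gamma_2=(A+2)\Gamma_1$.
\end{lemma}

As $\sum_k\alpha_k^2<\infty$, the sequence $W_k$ is bounded both in mean and almost
surely. Its last term gives the residual rate in both senses. The claims about $e_k$
then follow from Lemma \ref{lemma:step}a).

\section{Conclusion}\label{sec:conclusion}
Adding the envelope of the squared residual to the usual Lyapunov function turns the
stability proof for non-expansive two-time-scale SA into a proof of the last-iterate
rate, in mean square and almost surely. The envelope estimate uses only that $h$ is
non-expansive, that the bias is $\FF_k$-measurable, and that the noise is centered
with controlled variance. It may therefore be useful for other biased stochastic KM
iterations. It does rely on the inner product, and we do not know of a counterpart
for general norms.

\appendix
\section{Proofs required for Theorem \ref{thm:main}}
We use twice the following form of the convexity of $\|\cdot\|^2$:
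\begin{equation}\label{eq:convex}
\|u+v\|^2\le\frac{\|u\|^2}{1-\theta}+\frac{\|v\|^2}{\theta},\qquad 0<\theta<1.
\end{equation}

\subsection{Proof for Lemma \ref{lemma:basic}}
\begin{proof}
a) Since $\xstar(y)=f(\xstar(y),y)$, Assumptions \ref{assu:f} and \ref{assu:lip}
give
\[
\|\xstar(y_1)-\xstar(y_2)\|\le\mu\|\xstar(y_1)-\xstar(y_2)\|+L\|y_1-y_2\|,
\]
which rearranges to the claim.

b) We have $\|y_k\|\le\|\ystar\|+\|y_k-\ystar\|$, as well as
\[
\|x_k\|\le\|\xstar(\ystar)\|+L_0\|y_k-\ystar\|+\|e_k\|,\qquad
\|r(y_k)+\delta_k\|\le2\|y_k-\ystar\|+L\|e_k\|.
\]
Each of the three right-hand sides is at most a constant times $\sqrt{V_k}$. Now
apply Assumption \ref{assu:noise} and \eqref{eq:slow}.

c) The choice $z=y$ gives the first inequality. For the second, every $z$ satisfies
\[
\|r(y)\|^2\le\big(\|r(z)\|+2\|y-z\|\big)^2\le5\big(\|r(z)\|^2+\|y-z\|^2\big).
\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{lemma:step}}
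\begin{proof}
Take $\Gamma_1=1+(2+L_0^2/\mu')\Gamma_0$, and recall that
$\beta_k^2\le\beta_k^2/\alpha_k\le\alpha_k^2$.

a) Let $\theta=\mu'\alpha_k\le1/2$ and
$u_k=(1-\alpha_k)e_k+\alpha_k\big(f(x_k,y_k)-f(\xstar(y_k),y_k)\big)$. Then $u_k$ is
$\FF_k$-measurable, $\|u_k\|\le(1-\theta)\|e_k\|$, and
\begin{equation}\label{eq:fast}
\|x_{k+1}-\xstar(y_k)\|=\|u_k+\alpha_kM_{k+1}\|.
\end{equation}
Apply \eqref{eq:convex} to
$e_{k+1}=(x_{k+1}-\xstar(y_k))+(\xstar(y_k)-\xstar(y_{k+1}))$. By Lemma
\ref{lemma:basic},
\begin{align*}
\EE_k\left[\|e_{k+1}\|^2\right]
&\le\frac{\|u_k\|^2+\Gamma_0\alpha_k^2V_k}{1-\theta}
+\frac{L_0^2\Gamma_0\beta_k^2V_k}{\theta}
\le(1-\theta)\|e_k\|^2+\Gamma_1\alpha_k^2V_k.
\end{align*}

b) Expanding the square and using \eqref{eq:slow} and Lemma \ref{lemma:basic}b),
\[
\EE_k\left[\|y_{k+1}-\ystar\|^2\right]\le\|y_k-\ystar\|^2
+2\beta_k\langle y_k-\ystar,r(y_k)+\delta_k\rangle+\Gamma_0\beta_k^2V_k.
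\]
Squaring $\|y_k-\ystar+r(y_k)\|=\|h(y_k)-h(\ystar)\|\le\|y_k-\ystar\|$ shows that
$2\langle y_k-\ystar,r(y_k)\rangle\le-\|r(y_k)\|^2$. The bias term satisfies
\[
2\beta_k\langle y_k-\ystar,\delta_k\rangle
\le\alpha_k\|\delta_k\|^2+\frac{\beta_k^2}{\alpha_k}\|y_k-\ystar\|^2
\le L^2\alpha_k\|e_k\|^2+\alpha_k^2V_k,
\]
and b) follows.

c) Fix $z\in\RR^{d_2}$ and let $z^+=z+\beta_k(r(z)+\delta_k)$. Apply
\eqref{eq:convex} with $\theta=\beta_k$ to $r(z^+)=(h(z)-z^+)+(h(z^+)-h(z))$. Since
$\|h(z^+)-h(z)\|\le\beta_k\|r(z)+\delta_k\|$,
\begin{equation}\label{eq:residual-step}
\|r(z^+)\|^2
\le\frac{\|(1-\beta_k)r(z)-\beta_k\delta_k\|^2}{1-\beta_k}
+\beta_k\|r(z)+\delta_k\|^2
=\|r(z)\|^2+\frac{\beta_k}{1-\beta_k}\|\delta_k\|^2,
\end{equation}
where the cross terms have cancelled. The bias drops out of the difference
\[
y_{k+1}-z^+=\big[(1-\beta_k)(y_k-z)+\beta_k(h(y_k)-h(z))\big]+\beta_kM'_{k+1}.
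\]
The bracket is $\FF_k$-measurable and has norm at most $\|y_k-z\|$, so
\begin{equation}\label{eq:coupling}
\EE_k\left[\|y_{k+1}-z^+\|^2\right]\le\|y_k-z\|^2+\Gamma_0\beta_k^2V_k.
\end{equation}
By definition, $\phi(y_{k+1})\le\|r(z^+)\|^2+\|y_{k+1}-z^+\|^2$. Adding
\eqref{eq:residual-step} and \eqref{eq:coupling}, and using $\beta_k\le1/2$, we get
\[
\EE_k[\phi(y_{k+1})]\le\|r(z)\|^2+\|y_k-z\|^2
+2L^2\beta_k\|e_k\|^2+\Gamma_0\beta_k^2V_k.
\]
Now take the infimum over $z$. By continuity, the infimum defining $\phi$ may be
restricted to the countable set $\mathbb{Q}^{d_2}$, so $\phi$ is measurable and only
countably many null sets are involved.
\end{proof}

\subsection{Proof for Lemma \ref{lemma:lyap}}
\begin{proof}
Assumption \ref{assu:step} gives $(k+1)\alpha_k^2\le1/4$, and hence
$2(k+2)\beta_k^2\le4(k+1)\alpha_k^3\le\alpha_k$. Multiply Lemma \ref{lemma:step}c)
by $(k+2)\beta_k$. Since $\beta_{k+1}\le\beta_k\le\alpha_k$ and
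$0\le\phi\le\|r\|^2$, we obtain
\[
(k+2)\beta_{k+1}\EE_k[\phi(y_{k+1})]
\le(k+1)\beta_k\phi(y_k)+\beta_k\|r(y_k)\|^2
+L^2\alpha_k\|e_k\|^2+\Gamma_1\alpha_k^2V_k.
\]
Add to this Lemma \ref{lemma:step}b) and $A$ times Lemma \ref{lemma:step}a). The
terms $\pm\beta_k\|r(y_k)\|^2$ cancel, leaving
\[
\EE_k[W_{k+1}]\le W_k+(2L^2-A\mu')\alpha_k\|e_k\|^2+(A+2)\Gamma_1\alpha_k^2V_k.
\]
Finally, $A\mu'\ge2L^2$ and $V_k\le W_k$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}
We use this case of the Robbins-Siegmund theorem \cite{RS}: if $X_k,p_k,q_k$ are
non-negative, integrable and $\FF_k$-measurable,
$\EE_k[X_{k+1}]\le(1+p_k)X_k+q_k$ for all $k$, and $\sum_k(p_k+q_k)<\infty$ almost
surely, then $X_k$ converges almost surely to a finite limit.

\begin{proof}
Lemma \ref{lemma:lyap} gives
\[
\sup_k\EE[W_k]\le\Gamma_3:=\EE[W_0]\,e^{\Gamma_2\sum_i\alpha_i^2}<\infty
\qquad\text{and}\qquad \sup_kW_k<\infty\ \text{ a.s.},
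\]
the first by taking expectations and the second by the Robbins-Siegmund theorem.

\medskip\noindent\textbf{Slower time-scale.}
By Lemma \ref{lemma:basic}c) and $k+K_1\le K_1(k+1)$,
\[
\|r(y_k)\|^2\le\frac{5W_k}{(k+1)\beta_k}
\le\frac{5K_1^{\bfrak}}{\beta}\cdot\frac{W_k}{(k+1)^{1-\bfrak}}.
\]
This proves c), and the second bound in a) with $C_2=5K_1^{\bfrak}\Gamma_3/\beta$.
On the event $\sup_kW_k<\infty$, the sequence $y_k$ is bounded and $r(y_k)\to0$.
Since $r$ is continuous, every limit point of $y_k$ lies in $\Ystar$, so
$\operatorname{dist}(y_k,\Ystar)\to0$.

\medskip\noindent\textbf{Faster time-scale.}
Let $s_k=\EE[\|e_k\|^2]$. We have $\alpha_{k+1}/\alpha_k\ge1-1/(k+1)$ and
$(k+1)\alpha_k\to\infty$. So there is $k_0$ such that
$\alpha_{k+1}\ge\alpha_k(1-\mu'\alpha_k/2)$ for $k\ge k_0$. Put
$D=\Gamma_3\max\{1/\alpha_{k_0},\,2\Gamma_1/\mu'\}$. For $k\le k_0$ we have
$s_k\le\Gamma_3\le D\alpha_k$. If $s_k\le D\alpha_k$ for some $k\ge k_0$, then Lemma
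\ref{lemma:step}a) yields
\[
s_{k+1}\le(1-\mu'\alpha_k)D\alpha_k+\Gamma_1\Gamma_3\alpha_k^2
\le D\alpha_k(1-\mu'\alpha_k/2)\le D\alpha_{k+1}.
\]
By induction, the first bound in a) holds with $C_1=D\alpha$.

Lastly, $\sum_k\alpha_k^2V_k<\infty$ almost surely because $V_k\le W_k$. Lemma
\ref{lemma:step}a) and the Robbins-Siegmund theorem therefore show that $\|e_k\|^2$
converges almost surely. As $s_k\to0$, the limit is zero by Fatou's lemma. This
proves b).
\end{proof}

\section{Proof for Theorem \ref{thm:proj}}\label{app:proj}
\begin{proof}
Replace $\xstar$ by $\xhat$ in all definitions. The fast update and its fixed point
equation were used only in Lemma \ref{lemma:basic}a) and in \eqref{eq:fast}, where
``$\le$'' suffices. Since $\PP_\XX$ is non-expansive, the proof of Lemma
\ref{lemma:basic}a) applies to $\PP_\XX\circ f$. Next, a point $p\in\XX$ equals
$\PP_\XX(p+v)$ if and only if $\langle v,x-p\rangle\le0$ for all $x\in\XX$, and this
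condition is unchanged when $v$ is multiplied by $\alpha_k$. Hence
\[
\xhat(y_k)=\PP_\XX\big(\xhat(y_k)+\alpha_k(f(\xhat(y_k),y_k)-\xhat(y_k))\big).
\]
Comparing with \eqref{iter-proj} and using the non-expansiveness of $\PP_\XX$ gives
$\|x_{k+1}-\xhat(y_k)\|\le\|u_k+\alpha_kM_{k+1}\|$, as required.
\end{proof}

\end{document}
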